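# Estimating Sum in a Subspace by Weighted Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motwani, Panigrahy and Xu showed that the sum of $n$ non-negative variables can be estimated from about $\sqrt n$ samples drawn in proportion to value, and from about $n^{1/3}$ samples if uniform sampling is also allowed. We show that the number of variables can be replaced by a dimension. Let the input $x$ be any nonzero vector in a known $d$-dimensional subspace of $\mathbb R^n$. Then $O(\sqrt d/\epsilon)$ weighted samples estimate $\sum_i|x_i|$ within a factor $1\pm\epsilon$ with constant probability, however large $n$ is and even if no variable is ever drawn twice. The same holds for $\sum_i|x_i|^p$ under sampling proportional to $|x_i|^p$, for $1\le p\le2$. For $p=1$, if chosen variables may also be queried, $O(\min\{d,\ d^{1/3}/\epsilon^{4/3}\})$ samples and queries suffice. These bounds count measurements, not computation, and are optimal up to constants in the worst case over subspaces. Having few parameters is not enough by itself: if $\log x$ lies in a known $d$-dimensional subspace instead, then in the worst case an estimator using only weighted samples needs $d^{1-o(1)}$ of them.

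## 1 Introduction

We wish to approximate the sum of $n$ variables while measuring few of them. Choosing variables blindly does not work, because one variable may hold the whole sum. Motwani, Panigrahy and Xu [14] showed how much is gained from *linear weighted sampling*, which returns a variable with probability proportional to its value. They need $\tilde O(\sqrt n)$ such samples, or $\tilde O(n^{1/3})$ when uniform samples are available too. Beretta and Tětek [1] later found the optimal dependence on the error $\epsilon$.

These bounds rest on the birthday paradox, and they treat the variables as unrelated. Often a huge number of variables is instead controlled by a much smaller number $d$ of unknowns, through known linear equations. Then $\sqrt n$ may be far larger than $d$, and waiting for a repeated variable is hopeless. One can solve for the unknowns with $d$ measurements. Can weighted sampling still give the sum long before it gives the input?

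In this paper we show that it can, for every system of linear equations. If the input lies in a known $d$-dimensional subspace, then $O(\sqrt d/\epsilon)$ weighted samples suffice. We assume nothing about the conditioning, sparsity or incoherence of the subspace, or about the range and signs of the values. In place of counting repeats, our estimator gives every pair of samples a real score determined by the subspace. Each score is very noisy, but their average is as informative as a repeat count on $d$ variables.

Next we allow the algorithm to query variables of its choice. This is the counterpart of uniform sampling when the variables are no longer interchangeable. Queries alone require $\Omega(d)$ measurements in the worst case. Together with linear weighted sampling, $O(d^{1/3}/\epsilon^{4/3})$ suffice. So in both models, up to constants, no $d$-dimensional subspace is harder than $d$ unrelated variables.

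Finally, one may ask whether any natural model with $d$ parameters behaves this way. The answer is no. For log-linear models, and already for unnormalized product distributions, $d^{1-o(1)}$ weighted samples can be necessary.

### 1.1 Applications

*Cuts.* Consider a known graph on $N$ vertices with known edge capacities, and an unknown cut. A sample is a cut edge, drawn in proportion to its capacity, together with the side on which each endpoint lies. The signed capacity vectors of all cuts lie in a space of dimension at most $N-1$. Hence $O(\sqrt N/\epsilon)$ samples estimate the capacity of the cut in any graph. Treating the edges as unrelated variables gives only $O(N/\epsilon)$ in a dense graph.

*Set sizes.* Suppose an unknown set belongs to a known family whose incidence matrix has real rank $d$. Then $O(\sqrt d/\epsilon)$ uniformly random members estimate its size, whatever the size of the universe.

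*Normalizing constants.* Suppose an unnormalized distribution on a finite domain is an unknown linear combination of $d$ known functions, which may overlap arbitrarily. Then $O(\sqrt d/\epsilon)$ draws, with their unnormalized probabilities, estimate the normalizing constant. We need not be told which component produced a draw.

### 1.2 Related Work

The closest results are those of [14] and [1], which treat the subspace $\mathbb R^n$. Bhattacharya, Mondal and Pradhan [2] give an almost instance-optimal estimator for unrelated variables. Its cost is governed by the $\ell_2$ norm of the sampling distribution, that is, by how soon repeats occur. Block and Shetty [3] characterize the cost of estimating a normalizing constant from samples of a proposal distribution. Delyon and Portier [7] estimate integrals by kernel smoothing, under smoothness assumptions. We know of no earlier bound that is sublinear in $d$ for arbitrary subspaces.

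Sampling rows by Lewis weights [13, 6] preserves the $\ell_1$ norms of a subspace on $\tilde O(d/\epsilon^2)$ coordinates. This does not reduce our problem to that of [14], because weighted samples need not land on the retained coordinates. We do use Lewis's change of density, in a regularized form of the kind used in [4].

Several other ingredients are borrowed. Pair statistics built from projection kernels are standard for estimating quadratic functionals of a density [12], and related statistics give $\sqrt d$ rates in regression with isotropic covariates [11]. Dividing a mean weight by a repeat frequency underlies the estimator of [10]. The telescoping argument in Lemma 3 comes from online regression [5]. Lemma 5 uses a standard sampling argument [8], and Theorem 4 uses Poissonization and moment matching as in [15].

## 2 Definitions and Summary of Results

The algorithm knows a matrix $A\in\mathbb R^{n\times d}$ of rank $d$, with rows $a_1^T,\dots,a_n^T$ and column space $V$. The input is an unknown nonzero vector $x\in V$. Fix $p\in[1,2]$ and let
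$$S=\sum_i|x_i|^p .$$
A *weighted sample* is an independent index $I$ with $\Pr[I=i]=|x_i|^p/S$, together with the value $x_I$. The case $p=1$ is *linear weighted sampling*. A *query* returns $x_i$ for an index $i$ chosen by the algorithm.

An *$(\epsilon,\delta)$-estimator*, for $0<\epsilon,\delta<1$, outputs $S'$ such that $\Pr[|S'-S|\le\epsilon S]\ge1-\delta$ on every input. Its cost is the number of samples and queries. Computation with $A$ and with the observed values is exact and free. An algorithm that would divide by zero outputs $0$.

For constant $\delta$ the results are as follows.

| Input | Access | Worst-case cost |
|---|---|---|
| $x\in V$, $1\le p\le 2$ | weighted samples | $\Theta(\sqrt d/\epsilon)$ |
| $x\in V$, $p=1$ | weighted samples and queries | $\Theta(\min\{d,\ d^{1/3}/\epsilon^{4/3}\})$ |
| $\log x\in V$, $p=1$, fixed $\epsilon$ | weighted samples | between $d^{1-o(1)}$ and $O(d)$ |

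Sections 3 and 4 prove the upper bounds. Section 5 derives the first two lower bounds from [1] and proves the third. All lower bounds are worst-case over $V$, and particular subspaces can be easier.

## 3 An $O(\sqrt d/\epsilon)$ Estimator using Weighted Sampling

Suppose first that $x$ is a 0/1 vector, and let $P$ be the orthogonal projection onto $V$. For two independent samples $I,J$,
$$E[P_{IJ}\mid I]=\frac{(Px)_I}{S}=\frac1S,\qquad E[P_{IJ}^2]\le\frac{\sum_{i,j}P_{ij}^2}{S^2}=\frac d{S^2}.$$
So the average of $P_{IJ}$ over all pairs among $m$ samples estimates $1/S$ with relative variance $O(d/m^2)$. When $V=\mathbb R^n$, this average is the frequency of repeats.

Unequal values cause two difficulties. The second moment of a pair score can be large, which we fix by choosing a suitable inner product on $V$. Also, the conditional mean of a score is no longer constant, so a few large variables can dominate the variance. We fix this by adapting the inner product to pilot samples.

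For a vector $\rho$ with positive entries, write $\bar v_i=v_i/\rho_i^{1/p}$ and $\bar a_i=a_i/\rho_i^{1/p}$. Define
$$\langle u,v\rangle_\rho=\sum_i\rho_i\bar u_i\bar v_i,\qquad G_\rho=\sum_i\rho_i\bar a_i\bar a_i^T,\qquad K_\rho(i,j)=\bar a_i^TG_\rho^{-1}\bar a_j .$$
We drop the subscript when $\rho$ is clear. Direct substitution gives, for $v\in V$,
$$\sum_j\rho_jK(i,j)\bar v_j=\bar v_i,\qquad \sum_j\rho_jK(i,j)^2=K(i,i),\qquad\sum_i\rho_iK(i,i)=d.\tag{1}$$
Thus the vector $k^{(i)}=AG^{-1}\bar a_i\in V$ satisfies
$$\langle k^{(i)},v\rangle_\rho=\bar v_i\quad(v\in V),\qquad\|k^{(i)}\|_\rho^2=K(i,i).\tag{2}$$

Call $\rho$ *balanced* if it is a positive probability vector and $K_\rho(i,i)\le3d$ for all $i$. The following regularized form of Lewis's lemma is proved in the Appendix.

**Lemma 1.** *For every positive probability vector $\mu$ there is a balanced $\rho$ with $\rho_i\ge\frac23\mu_i$ for all $i$.*

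Given a balanced $\rho$, put $g_i=\operatorname{sgn}(x_i)|\bar x_i|^{1-p}$ whenever $x_i\ne0$. For $p=1$ this is just the sign. From $m\ge2$ weighted samples $I_1,\dots,I_m$ we can compute
$$U_\rho=\frac1{m(m-1)}\sum_{s\ne t}g_{I_s}g_{I_t}K(I_s,I_t),\qquad W_\rho=\frac1m\sum_t|\bar x_{I_t}|^{2-p}.$$
The basic estimate of $S$ is $W_\rho/U_\rho$.

Multiplying $x$ by $c>0$ multiplies $W_\rho$ by $c^{2-p}$, $U_\rho$ by $c^{2-2p}$, and $S$ by $c^p$. It will not affect our choices of $\rho$. **We therefore assume $S=1$ in Lemmas 2–4.** Define
$$M(\rho)=\|x\|_\rho^2=\sum_i\rho_i\bar x_i^2,\qquad T(\rho)=E[\bar x_I^2]=\sum_i\rho_i|\bar x_i|^{p+2}.$$

**Lemma 2.** *If $\rho$ is balanced, then $1\le M(\rho)\le3d$. Both $U_\rho$ and $W_\rho$ have mean $M(\rho)$ and variance at most*
$$\frac{4T(\rho)}m+\frac{12\,d\,M(\rho)}{m^2}.$$

*Proof.* Since $\sum_i\rho_i|\bar x_i|^p=1$, the power mean inequality gives $M\ge1$ and $T\ge1$. By (2), $|\bar x_i|\le\sqrt{3dM}$. Hence
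$$M=E|\bar x_I|^{2-p}\le(3dM)^{(2-p)/2}\le\sqrt{3dM},$$
so $M\le3d$.

We have $\Pr[J=j]\,g_j=\rho_j\bar x_j$ on the support of $x$. So (1) gives
$$E[g_Ig_JK(I,J)\mid I]=g_I\bar x_I=|\bar x_I|^{2-p}.$$
This shows that both statistics have mean $M$. By Jensen's inequality, the variance $\zeta_1$ of $|\bar x_I|^{2-p}$ is at most $T^{2-p}\le T$. In particular $\operatorname{var}(W_\rho)\le T/m$.

Let $\zeta_2$ be the variance of $g_Ig_JK(I,J)$. With sums over the support of $x$,
$$\zeta_2\le\sum_{i,j}\rho_i\rho_j|\bar x_i|^{2-p}|\bar x_j|^{2-p}K(i,j)^2\le\sum_i\rho_i|\bar x_i|^{4-2p}K(i,i)\le3dM^{2-p}\le3dM .$$
The second inequality uses $2ab\le a^2+b^2$, the symmetry of $K$, and (1). The third is Jensen's inequality. Finally, the variance formula for a pair statistic [9] gives
$$\operatorname{var}(U_\rho)=\frac{4(m-2)\zeta_1+2\zeta_2}{m(m-1)}\le\frac{4T}m+\frac{12dM}{m^2}.\qquad\square$$

For $p=1$ we have $T\le M\sqrt{3dM}$, so Lemma 2 already gives an estimator with $O(\sqrt d/\epsilon^2)$ samples. To reach $O(\sqrt d/\epsilon)$ we must reduce $T$.

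We do this by fitting a vector $z$ to a few samples and moving weight to the places where $z$ is large. There are far too few samples for $z$ to approximate $x$, but it does capture the peaks that make $T$ large.

---
**Reweight$(\rho,k)$**

1. Choose $t$ uniformly from $\{0,\dots,k-1\}$ and take $t$ weighted samples.
2. Among the vectors of $V$ that agree with $x$ at the sampled indices, let $z$ minimize $\|z\|_\rho$.
3. If $z=0$, let $\mu=\rho$. Otherwise let $\mu_i=\frac12\left(\rho_i+|z_i|^p/\|z\|_p^p\right)$.
4. Return the balanced vector $\rho'$ that Lemma 1 gives for $\mu$.
---

**Lemma 3.** *If $\rho$ is balanced and $1\le k\le d$, then $M(\rho')\le3M(\rho)$ always, and*
$$E[T(\rho')]\le\frac{72\,d\,M(\rho)}k .$$

*Proof.* Bars and $M$ refer to $\rho$. Since $\rho'\ge\rho/3$ and $-1\le1-2/p\le0$,
$$M(\rho')=\sum_i(\rho_i')^{1-2/p}x_i^2\le3M.$$

Imagine $k$ samples $I_1,\dots,I_k$. Let $z^t$ be the fit to the first $t$ of them, and let $r^t=x-z^t$. By (2), $z^t$ is the orthogonal projection of $x$ onto the span of $k^{(I_1)},\dots,k^{(I_t)}$. Adding one more vector to this span gains at least as much as projecting $r^t$ onto that vector alone. Therefore
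$$\|r^{t+1}\|_\rho^2\le\|r^t\|_\rho^2-\frac{(\bar r^{\,t}_{I_{t+1}})^2}{3d}.$$
Sum over $0\le t<k$, use $\|r^0\|_\rho^2=M$, and take expectations. For the residual $r=x-z$ of the algorithm and a fresh sample $I$, we get
$$E[\bar r_I^2]\le 3dM/k.$$

Next, $\|z\|_p\le\|z\|_\rho\le\sqrt M$, by the power mean inequality and because $z$ is a projection of $x$. If $z\neq 0$ then $\rho_i'\ge|z_i|^p/(3\|z\|_p^p)$. So in all cases
$$\frac{|x_i|}{(\rho'_i)^{1/p}}\le\frac{|r_i|+|z_i|}{(\rho'_i)^{1/p}}\le3|\bar r_i|+3\sqrt M .$$
Squaring and averaging gives $E[T(\rho')]\le18(3dM/k+M)\le72dM/k$. $\square$

One call is not enough. Lemma 3 bounds the new noise in terms of the *old* mean $M(\rho)$, and the new mean may be much smaller. We therefore make a sequence of calls and add up the resulting statistics with geometric weights. The noise of each stage is then paid for by the mean of the stage before it.

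---
**PairStatistics$(m)$**, for $2\le m\le d$

1. Let $L=\lceil\log_4d\rceil$, and let $\rho^{L+1}$ be any balanced vector.
2. For $\ell=L,L-1,\dots,0$, let $\rho^\ell=\text{Reweight}(\rho^{\ell+1},\lceil m/2^\ell\rceil)$.
3. Take $m$ fresh samples. Using them for every $\ell$, compute
$$U=\sum_{\ell=0}^L4^{-\ell}U_{\rho^\ell},\qquad W=\sum_{\ell=0}^L4^{-\ell}W_{\rho^\ell}.$$
4. Return $U$, $W$ and $\rho^0$.
---

Write $M_\ell=M(\rho^\ell)$ and $M_*=\sum_{\ell=0}^L4^{-\ell}M_\ell$. These numbers are determined by Step 2, and $M_*\ge M_0\ge1$.

**Lemma 4.** *PairStatistics uses at most $3m$ samples. With probability at least $0.9$,*
$$\max\{|U-M_*|,\ |W-M_*|\}\le\frac{1000}3\cdot\frac{\sqrt{dM_*}}m .$$

*Proof.* Stage $\ell$ takes at most $\lceil m/2^\ell\rceil-1<m/2^\ell$ samples, which gives the cost.

Let $\sigma_\ell^2$ be the variance bound of Lemma 2 for $\rho^\ell$, and define $\xi_\ell$ by
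$$\sigma_\ell^2=\xi_\ell\cdot\frac{2^\ell d\,M_{\ell+1}}{m^2}.$$
Lemma 3 gives $E[\xi_\ell\mid\rho^{\ell+1}]\le4\cdot72+12\cdot3=324$.

Condition on Step 2. Both $U$ and $W$ have mean $M_*$. By the triangle inequality, each has standard deviation at most $\sigma=\sum_\ell4^{-\ell}\sigma_\ell$. By Cauchy–Schwarz,
$$\sigma^2\le\frac d{m^2}\Big(\sum_{\ell=0}^L2^{-\ell}\xi_\ell\Big)\Big(\sum_{\ell=0}^L4^{-\ell}M_{\ell+1}\Big).$$
Since $M_{L+1}\le3d$, the last factor is at most $4M_*+4^{-L}\cdot3d\le7M_*$.

Now divide by $M_*$ and average over Step 2:
$$E\left[\frac{(U-M_*)^2}{M_*}\right]\le E\left[\frac{\sigma^2}{M_*}\right]\le\frac{7\cdot2\cdot324\,d}{m^2}=\frac{4536\,d}{m^2}.$$
The same holds for $W$. By Markov's inequality, each of the two claimed bounds fails with probability at most $9\cdot4536/10^6<0.05$. $\square$

When $\epsilon$ is so small that we can afford more than $d$ samples, linear algebra takes over.

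---
**SpanEst$(m)$**

1. Take $20m$ samples. Let $F$ be the set of all $i$ for which $a_i$ lies in the span of the sampled rows.
2. Deduce $x_i$ for all $i\in F$, and compute $S_F=\sum_{i\in F}|x_i|^p$.
3. Take $m$ fresh samples, and let $f$ be the fraction that lie in $F$. Output $S_F/f$.
---

**Lemma 5.** *If $m\ge\max\{d,\ 1000\sqrt d/\epsilon\}$, then SpanEst is an $(\epsilon,0.2)$-estimator. This remains true if the promise $x\in V$ is replaced by $x>0$ and $\log x\in V$.*

*Proof.* Step 2 is possible under either promise. Let $q_t$ be the probability that a fresh sample enlarges the span of the first $t$ sampled rows. The sequence $q_t$ is non-increasing, and $\sum_tE[q_t]\le d$ because the span grows at most $d$ times. So $q=q_{20m}$ has mean at most $d/(20m)$. With probability at least $0.9$ we have $q\le d/(2m)\le1/2$.

In that case $f$ has mean $1-q=S_F/S$ and relative variance at most $4q/m\le2d/m^2$. By Chebyshev's inequality, $f$ is within a factor $1\pm\epsilon/2$ of its mean except with probability $8\cdot10^{-6}$. The output is then within $(1\pm\epsilon)S$. $\square$

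**Theorem 1.** *For every known $d$-dimensional subspace $V$ and every $p\in[1,2]$, there is an $(\epsilon,\delta)$-estimator that uses $O\big(\frac{\sqrt d}\epsilon\log\frac2\delta\big)$ weighted samples and no queries.*

*Proof.* Let $m=\lceil1000\sqrt d/\epsilon\rceil$. If $m>d$, run SpanEst$(m)$. Otherwise run PairStatistics$(m)$ and output $W/U$.

In the second case we may assume $S=1$. By Lemma 4 and $M_*\ge1$, with probability at least $0.9$ both $U$ and $W$ lie in $(1\pm\epsilon/3)M_*$. Then $|W/U-1|\le\epsilon$.

In either case, the median of $O(\log\frac2\delta)$ independent runs has failure probability at most $\delta$. $\square$

## 4 Combining Queries and Linear Weighted Sampling

In this section $p=1$. Lemma 4 says more than we have used, since the relative error of the pair statistics falls as $M_*$ grows. Queries behave in the opposite way. If we draw $J$ from $\rho^0$ ourselves and query it, then $|x_J|/\rho^0_J$ has mean $S$ and relative variance at most $M_0\le M_*$. So one of the two methods is always accurate, and the statistic $U$ tells us which.

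---
**HybridEst$(\epsilon)$**

1. Let $m=\lceil400\,d^{1/3}/\epsilon^{4/3}\rceil$. If $m>d$, query $d$ linearly independent rows, solve for $x$, and output $S$.
2. Otherwise run PairStatistics$(m)$, and let $\Lambda=10^6d/(\epsilon m)^2$.
3. If $U\ge2\Lambda$, output $W/U$.
4. If $U<2\Lambda$, query $m$ independent indices $J$ drawn from $\rho^0$, and output the average of $|x_J|/\rho^0_J$.
---

**Theorem 2.** *For every known $d$-dimensional subspace $V$ and $p=1$, there is an $(\epsilon,\delta)$-estimator that uses $O\big(\min\{d,\ \frac{d^{1/3}}{\epsilon^{4/3}}\log\frac2\delta\}\big)$ weighted samples and queries.*

*Proof.* HybridEst costs at most $4m$. We show that it fails with probability less than $0.2$. The theorem then follows by taking a median, or by solving for $x$ if that is cheaper.

Step 1 is exact, so let $m\le d$. For $p=1$, scaling $x$ leaves $U$ unchanged, so we may again assume $S=1$. By Lemma 4, with probability at least $0.9$ both $U$ and $W$ are within $\frac\epsilon3\sqrt{\Lambda M_*}$ of $M_*$. On this event:

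- if $M_*\le\Lambda$, then $U\le4\Lambda/3<2\Lambda$;
- if $M_*\ge4\Lambda$, then $U\ge5M_*/6>2\Lambda$.

Hence, on this event, Step 3 is used only when $M_*>\Lambda$. Then $U$ and $W$ lie in $(1\pm\epsilon/3)M_*$, and the output is correct. Likewise Step 4 is used only when $M_0\le M_*<4\Lambda$. Its queries are fresh, so by Chebyshev's inequality it fails with conditional probability at most
$$\frac{4\Lambda}{\epsilon^2m}=\frac{4\cdot10^6\,d}{\epsilon^4m^3}\le\frac1{16}.$$
The total failure probability is at most $0.1+1/16$. $\square$

## 5 Lower Bounds

The optimality of Theorems 1 and 2 follows from the work of Beretta and Tětek [1]. In their model there are $n$ items with non-negative weights, $n$ is known, and sampled items can only be weighed and tested for equality. They prove that an $(\epsilon,1/3)$-estimator needs $\Omega(\sqrt n/\epsilon)$ linear weighted samples. If uniform samples are also allowed, it needs $\Omega(\min\{n,\ n^{1/3}/\epsilon^{4/3}\})$ samples.

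**Theorem 3.** *Let $V=\mathbb R^d$, with $d$ and $1/\epsilon$ sufficiently large. An $(\epsilon,1/3)$-estimator has cost $\Omega(\sqrt d/\epsilon)$ without queries, and $\Omega(\min\{d,\ d^{1/3}/\epsilon^{4/3}\})$ with queries.*

*Proof.* Raise the success probability to $0.9$ by taking a median, and let $C$ be the resulting cost. Given $d$ items with weights $w$, we run the estimator on a uniformly random arrangement of the values $w^{1/p}$, constructing the arrangement as we go. A newly sampled item receives a random unused index. A query at an unused index is answered by taking uniform samples until a new item appears.

Without queries, this simulation costs $C$. With queries and $C\le d/2$, its expected cost is at most $2C$. Stopping it after $20C$ samples loses at most $0.1$ in success probability. The bounds of [1] now apply. $\square$

We now show that the dimension cannot be replaced by a count of parameters. A *log-linear family* of dimension $d$ is a set $\{x>0:\log x\in V\}$ with $V$ known and $\dim V=d$. By Lemma 5, $O(d+\sqrt d/\epsilon)$ samples suffice for such a family. For fixed $\epsilon$ this is nearly optimal.

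**Theorem 4.** *Fix $\gamma\in(0,1)$ and $R>1$. For every sufficiently large $d$, there is a log-linear family of dimension at most $d$ on which no algorithm using only $d^{1-\gamma}$ linear weighted samples can estimate $S$ within a factor $R$ with probability $2/3$. The family consists of unnormalized product distributions.*

*Proof.* Let $m=\lfloor d^{1-\gamma}\rfloor$, $B=\lceil m^{1+\gamma}\rceil$ and $h=2\lceil m^\gamma\rceil$. Implied constants may depend on $\gamma$ and $R$. The variables are indexed by $[B]\times[16m]^h$ and have the form
$$x_{j,c_1,\dots,c_h}=w_j\prod_{l=1}^hv_{l,c_l},$$
with all factors positive. This is a log-linear family of dimension at most $B+16mh=O(m^{1+\gamma})$.

We construct two random inputs, indexed by $b\in\{0,1\}$. The factor $w$ will make their sums differ. The factors $v_l$ will add noise to the observed values, which hides the difference.

*Step 1: the two inputs.* Fix an integer $\kappa$ with $\kappa\gamma/2>1+\gamma$. The $\kappa^2$ functions $u^a(\log u)^c$, for $0\le a,c<\kappa$, are linearly independent on $[1,2]$. So there is a set $\mathcal U\subset[1,2]$ of $\kappa^2$ points at which their evaluation matrix is invertible. Let $\nu_0$ be uniform on $\mathcal U$, and consider the following linear system for $\nu_1$:
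$$\sum_{u\in\mathcal U}\nu_1(u)\,u^a(\log u+\beta)^c=\sum_{u\in\mathcal U}\nu_0(u)\,u^a(\log u)^c\qquad(0\le a,c<\kappa).\tag{3}$$
At $\beta=0$ its unique solution is $\nu_0$. By continuity, it has a positive solution $\nu_1$ for some $\beta>0$ that depends only on $\gamma$. The equations with $c=0$ show that $\nu_1$ is a probability distribution with the same mean $\bar u$ as $\nu_0$.

In input $b$, let $w_j=e^{b\beta}u_j$, with the $u_j$ drawn independently from $\nu_b$. In both inputs let $v_l=\Gamma_l\pi_l$, where $\pi_l$ is a uniformly random probability vector on $[16m]$ and $\Gamma_l\sim\mathrm{Gamma}(17m)$. All these choices are independent, and all Gamma variables have scale $1$.

The sum is $S=(\sum_jw_j)\prod_l\Gamma_l$. The product has relative variance $(1+\frac1{17m})^h-1=o(1)$, and $\sum_jw_j$ has relative variance $O(1/B)$. So with probability $1-o(1)$,
$$S=(1+o(1))\,e^{b\beta}B\bar u\,(17m)^h.\tag{4}$$

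*Step 2: the factors $v_l$ act as independent noise.* Given the input, the coordinates of a sample are independent. Condition on the coordinates $c_1,\dots,c_h$ of all $m$ samples. Let $n_{l,c}$ be the number of samples with $c_l=c$. Then $\pi_l$ has the Dirichlet distribution with parameters $1+n_{l,c}$, which add up to $17m$. Multiplying by $\Gamma_l$ shows that the $v_{l,c}$ are conditionally independent, with $v_{l,c}\sim\mathrm{Gamma}(1+n_{l,c})$.

Call coordinate $l$ *private* to a sample if no other sample has the same $c_l$. Two given samples agree in coordinate $l$ with probability $2/(16m+1)$. So a coordinate fails to be private to a given sample with probability less than $1/8$, independently over $l$. Therefore, except with probability $m\,2^h8^{-h/2}=o(1)$, every sample has at least $h/2$ private coordinates.

On this event, write the logarithm of the $t$-th observed value as
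$$\log w_{j_t}+\eta_t+\eta_t',$$
where $\eta_t$ is the contribution of the first $h/2$ private coordinates of that sample. Under our conditioning, the $\eta_t$ are independent of one another and of all the $\eta'_t$. Their common density $\varphi$ is that of a sum of $h/2$ logarithms of independent $\mathrm{Gamma}(2)$ variables.

The coordinates $c_l$ and the terms $\eta'_t$ can be generated without knowing $b$ or $w$. So, up to an error $o(1)$ in total variation, the samples can be simulated from the *reduced observations*
$$(j_t,\ \log w_{j_t}+\eta_t),\qquad t=1,\dots,m,$$
where the $j_t$ are drawn in proportion to $w$ and the $\eta_t$ are independent with density $\varphi$.

We also need $\varphi$ to be smooth. The logarithm of a $\mathrm{Gamma}(2)$ variable has the smooth log-concave density $e^{2y-e^y}$. Split the $h/2$ summands into $\kappa$ nearly equal blocks. Each block sum has a log-concave density $\psi$ with variance $\Theta(h)$. A log-concave density is unimodal and is bounded by the reciprocal of its standard deviation, so $\|\psi'\|_1=2\max\psi=O(h^{-1/2})$. Differentiating $c$ of the blocks once each gives
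$$\|\varphi^{(c)}\|_1=O(h^{-c/2})\qquad(0\le c\le\kappa).\tag{5}$$

*Step 3: the reduced observations hide $b$.* Put $\lambda=2m/B=O(m^{-\gamma})$. Suppose each index $j$ is independently observed $\mathrm{Poisson}(\lambda u_j)$ times, with fresh noise each time. The expected total is at least $2m$, so there are at least $m$ observations with probability $1-o(1)$. The first $m$ in a random order are then distributed as the reduced observations. It is therefore enough to compare the two Poisson experiments, in which the $B$ indices are independent.

The outcome at one index is a count $k$ and values $y_1,\dots,y_k$. Its density is
$$E_{u\sim\nu_b}\left[\frac{e^{-\lambda u}(\lambda u)^k}{k!}\,\Phi_k(y;\log u+b\beta)\right],\qquad\Phi_k(y;s)=\prod_{t=1}^k\varphi(y_t-s).$$
Counts $k\ge\kappa$ have total probability $O(\lambda^\kappa)$. For each $k<\kappa$ we make two replacements.

- Replace the Poisson probability by its Taylor polynomial in $u$ of degree $\kappa-1$. The error is $O(\lambda^\kappa)$.
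- Replace $\Phi_k(y;s)$ by its Taylor polynomial of degree $\kappa-1$ at $s=0$. By (5) and the product rule, $\|\partial_s^\kappa\Phi_k(\cdot\,;s)\|_1=O(h^{-\kappa/2})$ for all $s$. Since $s$ ranges over a bounded set, the $L_1$ error is $O(h^{-\kappa/2})$.

After these replacements, the density depends on $b$ only through the moments in (3), so it is the same for both inputs. Thus the total variation distance is $O(m^{-\kappa\gamma/2})$ at one index, and $O(Bm^{-\kappa\gamma/2})=o(1)$ over all indices.

*Step 4: widening the gap.* Choose a constant integer $s$ with $e^{s\beta}>2R^2$. Take the tensor product of $s$ independent copies of the construction, all with the same $b$. This is again a family of product weights, of dimension $O(m^{1+\gamma})=O(d^{1-\gamma^2})\le d$.

A sample from the product can be assembled from one sample of each copy. So the distributions of $m$ samples under $b=0$ and $b=1$ are still at distance $o(1)$. But by (4), the two sums concentrate around values whose ratio exceeds $2R^2$. An estimator with factor $R$ would therefore identify $b$ with probability $2/3-o(1)$, a contradiction. $\square$

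## Appendix

**Proof of Lemma 1.** Let $c=2/p-1\in[0,1]$. Then $G_\rho=\sum_i\rho_i^{-c}a_ia_i^T$. Put
$$\tau_i(\rho)=\rho_iK_\rho(i,i)=\rho_i^{-c}\,a_i^TG_\rho^{-1}a_i .$$
It suffices to find a positive vector $\rho$ with
$$\rho_i=\frac23\mu_i+\frac{\tau_i(\rho)}{3d}\qquad\text{for all }i.\tag{6}$$
Indeed, $\sum_i\tau_i=d$ by (1), so (6) gives $\sum_i\rho_i=1$. It also gives $\rho_i\ge\frac23\mu_i$ and $K_\rho(i,i)=\tau_i/\rho_i\le3d$.

If $c=0$, then $\tau_i$ does not depend on $\rho$, and (6) defines $\rho$. If $c>0$, consider on the positive orthant the function
$$\Psi(\rho)=\sum_i\rho_i-\frac23\sum_i\mu_i\log\rho_i+\frac1{3cd}\log\det G_\rho .$$
Since $G_\rho\succeq(\max_i\rho_i)^{-c}A^TA$, the last term is at least a constant minus $\frac13\log\max_i\rho_i$. Hence $\Psi\to\infty$ when $\max_i\rho_i\to\infty$. Since every $\mu_i$ is positive, $\Psi\to\infty$ also when $\max_i\rho_i$ stays bounded and $\min_i\rho_i\to0$. So $\Psi$ has a minimizer with positive entries. At that point
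$$0=\rho_i\frac{\partial\Psi}{\partial\rho_i}=\rho_i-\frac23\mu_i-\frac{\tau_i(\rho)}{3d},$$
which is (6). $\square$
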